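# Slowing the Gates: A Sharp Threshold for Gradient Descent on Hadamard Group Lasso Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group lasso becomes differentiable when each group is written as a vector times a scalar gate and both factors receive weight decay. Kolb, Müller, Bischl and Rügamer showed that this surrogate preserves all minima and proposed solving it by plain (stochastic) gradient descent. Whether this takes polynomial time was left open, even for convex losses. We show that the answer depends on the ratio of the two weight decays, although this ratio has no effect on the solutions.

If the gate is decayed less than the vector, by any margin, gradient descent reaches the global optimum at rate $O(1/T)$ for every smooth convex loss, and stochastic gradient descent does so at rate $O(1/\sqrt T)$. The bounds are logarithmic in the number of groups and independent of their sizes. Inactive groups vanish exponentially fast, even with a constant step size and persistent noise.

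If the gate is decayed at least as much as the vector, as in both group lasso surrogates of Kolb et al., gradient flow can need time exponential in the dimension from every initialization near the standard one. If the gate is decayed strictly more, the same holds for gradient descent.

## 1 Introduction and Background

For a parameter $\boldsymbol\beta=(\boldsymbol\beta_1,\dots,\boldsymbol\beta_L)$ split into $L$ groups, the group lasso [2] minimizes

$$\mathcal P(\boldsymbol\beta)=\mathcal L(\boldsymbol\beta)+\lambda\|\boldsymbol\beta\|_{2,1}.\tag{1}$$

The group Hadamard product parametrization (GHPP) sets $\boldsymbol\beta_j=\nu_j\mathbf u_j$, with a scalar *gate* $\nu_j$, and replaces the non-smooth penalty by weight decay on the factors [1, 3–5].

### 1.1 Matching Minima and Running Time

Kolb et al. [1] prove that this transfer preserves global and local minima. Their aim is to replace specialized solvers by ordinary (stochastic) gradient descent, (S)GD. Matching minima does not bound the running time, however. The surrogate has a saddle whenever a group that should be active is zero and the other groups are optimal. GD almost surely avoids strict saddles [6], but it can take exponential time to pass them [7], a concern raised in [1, Sec. 7].

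For groups of size one, gradient flow on the surrogate is a time-varying mirror flow [10, 11], and convex analysis applies. Larger groups can rotate, and this correspondence is lost [12, 13]. To our knowledge, neither a global rate for general convex losses nor a superpolynomial lower bound was known for them.

### 1.2 Our Contributions

We study a family of equivalent surrogates indexed by a gate weight $\omega>0$. Specifically, we

- prove global rates for plain GD and SGD for every $\omega<1$, of the same order as those of proximal (stochastic) gradient descent (Theorem 1);
- show that SGD with a constant step size then separates inactive from active groups almost surely (Corollary 1);
- construct, for every $\omega\ge1$, a convex problem with groups of size two that takes exponential time (Theorem 2).

| Gate weight | Surrogate | Gradient flow | Gradient descent |
|---|---|---|---|
| $\omega<1$ | slow gates | error $O(1/t)$ | error $O(1/T)$ |
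| $\omega=1$ | GHPP [1, Sec. 4.1] | exponential time | open |
| $\omega>1$ | includes adjusted GHPP [1, Sec. 4.2] | exponential time | exponential time |

*Table 1: Worst-case behavior on smooth convex losses.*

**Outline.** Section 2 defines the surrogates. Sections 3 and 4 treat the two sides of the threshold. Section 5 discusses related work and Section 6 concludes. The lemmas are proved in the appendix.

## 2 Set-Up for Weighted Surrogates

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\boldsymbol\beta\|_{2,1}=\sum_j|\boldsymbol\beta_j|$, and $\|\mathbf g\|_{2,\infty}=\max_j|\mathbf g_j|$ for its dual. Further, $x_\pm=\max(\pm x,0)$. The factors are $\boldsymbol\xi=(\mathbf u_j,\nu_j)_j$, and $\mathcal K(\boldsymbol\xi)=(\nu_j\mathbf u_j)_j$. We fix a minimizer $\boldsymbol\beta^*$ of (1), with value $\mathcal P^*$.

**Definition 1 (Weighted GHPP).** For $\omega>0$, let

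$$\mathcal Q_\omega(\boldsymbol\xi)=\mathcal L(\mathcal K(\boldsymbol\xi))+\lambda\mathcal R_\omega(\boldsymbol\xi),\qquad \mathcal R_\omega(\boldsymbol\xi)=\frac12\sum_{j=1}^L\big(\omega^{-1}|\mathbf u_j|^2+\omega\nu_j^2\big).$$

The AM-GM inequality gives $\mathcal Q_\omega\ge\mathcal P\circ\mathcal K$. Rescaling the factors turns $\mathcal Q_\omega$ into $\mathcal Q_1$, so every $\mathcal Q_\omega$ is equivalent to $\mathcal P$ in the sense of [1, Def. 2]. The same rescaling shows that GD on $\mathcal Q_\omega$ is GD on $\mathcal Q_1$ with a gate learning rate $\omega^2$ times that of the vectors. The size-adjusted penalty of [1] has $\omega$ equal to the square root of the group size.

Dividing the objective by $\lambda$ and rescaling the step size, we take $\lambda=1$ from now on.

**Assumption 1 (Losses).** We have $\mathcal L=\mathbb E\,\ell$ for a random convex, non-negative function $\ell$. For some $M\ge1$, every realization satisfies $\ell(\mathbf 0)\le M$ and

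$$\|\nabla\ell(\boldsymbol\beta)-\nabla\ell(\boldsymbol\beta')\|_{2,\infty}\le M\|\boldsymbol\beta-\boldsymbol\beta'\|_{2,1}.$$

For least squares or logistic regression with bounded responses and group-wise bounded features, $M$ does not depend on the dimension.

**Iteration.** SGD with step size $\eta$ draws an independent $\ell$, sets $\mathbf h_j=-\nabla_j\ell(\boldsymbol\beta)$, and updates

$$\mathbf u_j^+=(1-\eta/\omega)\mathbf u_j+\eta\nu_j\mathbf h_j,\qquad \nu_j^+=(1-\eta\omega)\nu_j+\eta\langle\mathbf h_j,\mathbf u_j\rangle.\tag{2}$$

A superscript $+$ marks the next iterate, and $\mathbb E_t$ is the expectation given the past. We put $\bar{\mathbf h}_j=\mathbb E_t\mathbf h_j$, and let $\sigma^2$ bound $\mathbb E_t\|\mathbf h-\bar{\mathbf h}\|_{2,\infty}^2$ at all iterates. GD is the case $\sigma=0$.

## 3 Slow Gates: Global Rates for (Stochastic) Gradient Descent

In this section $\omega<1$, so that $\mu\triangleq\omega^{-1}-\omega>0$. The letter $C$ denotes quantities bounded by a universal polynomial in $M$, $1/\omega$ and $1/(1-\omega)$. We assume $\eta\le1/C$ for a sufficiently large such $C$, together with Assumption 1 and the following.

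**Assumption 2 (Initialization).** We have $|\boldsymbol\xi_0|\le M$, and initially $|\mathbf u_j|\le\nu_j$ and $\nu_j\ge\alpha$ for all $j$, where $0<\alpha\le1$.

### 3.1 A Potential for a Single Group

**Lemma 1 (Invariant region).** *All iterates satisfy $|\boldsymbol\xi|\le C$, $|\mathbf h_j|\le C$, $\nu_j>0$ and $|\mathbf u_j|\le\nu_j$. Moreover,*

$$\mathbb E_t\mathcal Q_\omega^+\le\mathcal Q_\omega-\tfrac\eta2|\nabla\mathcal Q_\omega|^2+C\eta^2\sigma^2.\tag{3}$$

In particular, we may assume $\sigma\le C$. Fix a group, drop its index, and let $\mathbf w=\mathbf u/\nu$. For a unit vector $\mathbf e$, define

$$\Psi_{\mathbf e}=\frac{1+\omega^2}{2\omega}\log\nu-\frac{|\mathbf w-2\omega\mathbf e|^2}{4\omega}.$$

Along gradient flow, this potential obeys the identity

$$\dot\Psi_{\mathbf e}=\langle\mathbf e,\mathbf h\rangle-1+\frac{\mu+\langle\mathbf h,\mathbf w\rangle}{2\omega}\,|\mathbf w-\omega\mathbf e|^2.\tag{4}$$

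The term $\langle\mathbf e,\mathbf h\rangle-1$ is what a mirror descent analysis needs. The remainder is non-negative unless the group points against its force $\mathbf h$ by more than the margin $\mu$. The next lemma is the discrete form of (4), and the one after it shows that such misalignment has bounded total cost, up to noise.

**Lemma 2 (Potential inequality).** *For every unit vector $\mathbf e$,*

$$\mathbb E_t\Psi_{\mathbf e}^+-\Psi_{\mathbf e}\ge\eta\big(\langle\mathbf e,\bar{\mathbf h}\rangle-1\big)-\frac{\eta}{\omega\mu}\langle\bar{\mathbf h},\mathbf w\rangle_-^2-C\eta^2\big(|\bar{\mathbf h}-\mathbf e|^2+\sigma^2\big).$$

**Lemma 3 (Cost of misalignment).** *For each group there is a process $Z_j\in[0,C]$, determined by the past, with*

$$\mathbb E_tZ_j^+\le Z_j-\eta\langle\bar{\mathbf h}_j,\mathbf w_j\rangle_-^2+C\eta^2\sigma^2.$$

### 3.2 The Global Rate

**Theorem 1 (Polynomial time for $\omega<1$).** *Let $\omega<1$ and let Assumptions 1 and 2 hold. For every $\eta\le1/C$ and $T\ge1$,*

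$$\frac1T\sum_{t<T}\mathbb E\,\mathcal Q_\omega(\boldsymbol\xi_t)-\mathcal P^*\le C\Big(\frac{\log(e/\alpha)}{\eta T}+\eta\sigma^2\Big).$$

*The same bound holds for $\mathbb E\,\mathcal P(\frac1T\sum_{t<T}\boldsymbol\beta_t)-\mathcal P^*$. For GD it also holds for $\mathcal P(\boldsymbol\beta_T)-\mathcal P^*$.*

*Proof.* For $\boldsymbol\beta_j^*\ne\mathbf 0$, let $\mathbf e_j=\boldsymbol\beta_j^*/|\boldsymbol\beta_j^*|$. The sums below run over these groups. Optimality gives $\mathbf e_j=-\nabla_j\mathcal L(\boldsymbol\beta^*)$ and $\sum_j|\boldsymbol\beta_j^*|\le\mathcal P(\mathbf 0)\le M$. Since $\mathcal L$ is smooth and convex, and $-\nabla\mathcal L(\boldsymbol\beta^*)$ is a subgradient of the penalty,

$$\|\nabla\mathcal L(\boldsymbol\beta)-\nabla\mathcal L(\boldsymbol\beta^*)\|_{2,\infty}^2\le2M\big(\mathcal P(\boldsymbol\beta)-\mathcal P^*\big)\le2M(\mathcal Q_\omega-\mathcal P^*).\tag{5}$$

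Define

$$V=\tfrac14|\boldsymbol\xi|^2+\mathcal Q_\omega+\sum_j|\boldsymbol\beta_j^*|\Big(\frac{Z_j}{\omega\mu}-\Psi_{\mathbf e_j}\Big).$$

Homogeneity gives $\langle\nabla\mathcal Q_\omega,\boldsymbol\xi\rangle=2\langle\nabla\mathcal L,\boldsymbol\beta\rangle+2\mathcal R_\omega$. By (3), the first two terms of $V$ therefore have expected increment at most

$$-\eta\big(\langle\nabla\mathcal L,\boldsymbol\beta\rangle+\mathcal R_\omega\big)+C\eta^2\sigma^2.$$

When we add Lemmas 2 and 3, the misalignment terms cancel. Using (5) for the errors $|\bar{\mathbf h}_j-\mathbf e_j|^2$, we obtain

$$\mathbb E_tV^+-V\le-\eta\big[\langle\nabla\mathcal L,\boldsymbol\beta-\boldsymbol\beta^*\rangle+\mathcal R_\omega-\|\boldsymbol\beta^*\|_{2,1}\big]+C\eta^2(\mathcal Q_\omega-\mathcal P^*+\sigma^2).$$

By convexity, the bracket is at least $\mathcal Q_\omega-\mathcal P^*$. For $\eta\le1/C$, this gives

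$$\mathbb E_tV^+\le V-\tfrac\eta2(\mathcal Q_\omega-\mathcal P^*)+C\eta^2\sigma^2.\tag{6}$$

Lemma 1 gives $V\ge-C$, and initially $V\le C\log(e/\alpha)$. Summing (6) proves the first bound. The others follow from $\mathcal P\circ\mathcal K\le\mathcal Q_\omega$, convexity of $\mathcal P$, and the monotonicity in (3) when $\sigma=0$. ∎

With $\mathbf u_j=\mathbf 0$ and $\nu_j=L^{-1/2}$, GD has error $O(\log(eL)/T)$, and SGD with a tuned step size has error $O(\sqrt{\log(eL)/T})$. Letting $\eta\to0$ gives the rate $O(1/t)$ for gradient flow. Since $\ell$ may include any linear map of $\boldsymbol\beta$, the theorem also covers latent overlapping groups, multiple kernel learning, and two-layer networks with fixed activation patterns.

### 3.3 Sparsity under Persistent Noise

Kolb et al. list the lack of guaranteed zeros under SGD as a limitation [1, Sec. 10]. With slow gates, inactive groups converge to zero even though the noise never vanishes.

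**Corollary 1 (Support identification).** *In the setting of Theorem 1, let $0<\gamma\le1$ and $\eta\le\gamma^2/C$. The following hold almost surely.*

*a) If $|\nabla_j\mathcal L(\boldsymbol\beta^*)|\le1-\gamma$, then $\limsup_t t^{-1}\log|\boldsymbol\beta_{j,t}|\le-\eta\omega\gamma$.*

*b) If the constraint $\boldsymbol\beta_j=\mathbf 0$ raises the minimum of $\mathcal P$ by at least $\gamma$, then $\liminf_T T^{-1}\sum_{t<T}|\boldsymbol\beta_{j,t}|\ge\gamma/C$.*

## 4 Balanced and Fast Gates: Exponential Lower Bounds

Now fix $\omega\ge1$. In this section and its proofs, $c$, $C$, $O(\cdot)$ and $\asymp$ involve constants depending only on $\omega$, and $m$ is a sufficiently large integer.

### 4.1 A Chain of Groups of Size Two

Let $H$ be the smoothed hinge with $H(0)=0$ and $H'(x)=\min(1,x_+)$. Set

$$\varepsilon=m^{-8},\quad\delta=m^{-6},\quad W=\varepsilon^{-2},\quad D=\varepsilon^{-4},\quad Y=m^2D,\quad\kappa=\varepsilon^{-5},\quad\varepsilon_0=\varepsilon^{10},$$

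and $\gamma_j=5\varepsilon(m+1-j)$. We use $2m$ groups of size two:

- a *clock*, with first coordinate $x$;
- $m$ *stages*, with coordinates $(y_j,s_j)$ for $1\le j\le m$;
- $m-1$ *timers*, with first coordinates $z_j$ for $2\le j\le m$.

Put $y_{-1}=Y$, $y_0=\varepsilon_0x-D/(m\varepsilon_0)$, and $A_j=\varepsilon(y_{j-2}-D)-\Lambda y_{j-1}+\phi(y_j)$. The loss is

$$\begin{aligned}\mathcal L={}&H\Big(\varepsilon^{-25}-x-(1-\varepsilon)\sum_{j=1}^my_j-(1-\varepsilon^3)\sum_{j=2}^mz_j\Big)+\sum_{j=0}^m\gamma_jH(y_{j-1}-y_j-D)\\&+\sum_{j=2}^m\Big[H(A_j)+2\varepsilon H(y_{j-2}-z_j-D)+6H(3-s_j-z_j/D)+\chi(s_j)\Big],\end{aligned}\tag{7}$$

where

$$\begin{array}{llll}\omega=1:&\phi(y)=3H(y+2),&\chi(s)=H(\kappa s)/\kappa,&\Lambda=3+9/m;\\\omega>1:&\phi(y)=(1-\varepsilon)y+\varepsilon H(\kappa y)/\kappa,&\chi=0,&\Lambda=1+3/m.\end{array}$$

The functions $H$, $\phi$ and $\chi$ are convex, non-decreasing and Lipschitz, with Lipschitz derivatives. Hence (7) satisfies Assumption 1 with $M\le m^C$.

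**Intuition.** Once $y_{j-1}$ is large, it drags $y_j$ up to about $Y$. While stage $j-1$ is escaping from the origin, the term $H(A_j)$ prepares a longer delay for stage $j$.

For $\omega=1$, it turns stage $j$ to face backwards and aligns it with the axis, so that the stage can return only by passing very close to the origin. For $\omega>1$, it turns the stage sideways, after which the timer removes the remaining force. The gate then decays faster than it can later regrow.

### 4.2 Dynamics

For one group, write $\mathbf u=(u,r)$, $\boldsymbol\beta=(y,s)=(\nu u,\nu r)$ and $\mathbf h=(f,k)$. Gradient flow reads

$$\dot u=-u/\omega+f\nu,\qquad\dot r=-r/\omega+k\nu,\qquad\dot\nu=-\omega\nu+fu+kr.\tag{8}$$

For GD, time means $\eta$ times the iteration count, and dots mean forward difference quotients, so (8) remains exact. The following lemmas concern gradient flow for $\omega\ge1$ and GD with $\eta\le m^{-C}$ for $\omega>1$. Every group starts with $\nu=1$ and $|\mathbf u|\le c_0$, for a small constant $c_0$.

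Let $t_j$ be the first time at which $y_j\ge\varepsilon^{-2}$, and $t_j'$ the first time at which $z_j\ge\varepsilon^{-2}$. We say that the group *fires* at that time, and put $T_j=t_j-t_{j-1}$. Consider the property

$$y_j,z_j\le Y;\qquad y_j\ge Y-2(j+1)D\ \text{ for }t\ge t_j+W;\qquad z_j\ge Y/2\ \text{ for }t\ge t_j'+W.\tag{B}$$

Lemmas 4 and 5 assume (B) on an initial time interval and describe the trajectory within that interval. Lemma 6 removes the assumption.

**Lemma 4 (Order of firing).** *Assume (B).*

*a) Up to time $t_{j-1}$, every stage $i\ge j$ has $\nu^2+|\mathbf u|^2=O(1/\varepsilon)$. In particular, the stages fire in order.*

*b) We have $t_0\ge c/\varepsilon_0$, $T_1\ge c\varepsilon t_0$, and $t_j'-t_{j-2}\asymp\varepsilon^2t_{j-2}$.*

**Lemma 5 (Amplification).** *Assume (B). Then $T_j\ge\varepsilon^{3/2}t_j$ for $j\ge1$, and*

$$T_j\ge\min\{(1+c)T_{j-1},\ c\,t_{j-1}\}\qquad\text{for }j\ge2.$$

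**Lemma 6 (Fired groups stay large).** *Property (B) holds at all times.*

### 4.3 The Lower Bound

**Theorem 2 (Exponential time for $\omega\ge1$).** *Fix $\omega\ge1$. There are $c,c_0,C>0$ such that the following holds for the loss (7) and all large $m$. From every initialization with $\nu_j=1$ and $|\mathbf u_j|\le c_0$, gradient flow on $\mathcal Q_\omega$ satisfies*

$$\mathcal P(\boldsymbol\beta(t))-\mathcal P^*\ge1\qquad\text{for all }t<(1+c)^m.$$

*If $\omega>1$, the same holds for GD with any step size $\eta\le m^{-C}$ during the first $(1+c)^m/\eta$ iterations.*

*Proof.* By Lemmas 4–6, the bounds $T_j\ge(1+c)^j$ and $t_j\ge(1+c)^{j+1}/c$ hold for $j=1$ and pass from each $j$ to the next. Hence $t_m\ge(1+c)^m$. This is also true if some stage never fires.

It remains to show that every point with $y_m\le\varepsilon^{-2}$ is suboptimal. Let $K=\varepsilon^{-25}-\frac12$ and $\gamma_j'=\varepsilon(m+5-\max(j,1))\le\gamma_j$. From $H(x)\ge(x-\frac12)_+$ we get

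$$\mathcal P(\boldsymbol\beta)\ge K+\varepsilon\sum_{j=1}^m|y_j|+\sum_{j=0}^m\gamma_j'\big(y_{j-1}-y_j-D-\tfrac12\big).$$

Summation by parts gives

$$\mathcal P(\boldsymbol\beta)\ge K+\varepsilon(m+4)Y-5\varepsilon y_m-\big(D+\tfrac12\big)\sum_j\gamma_j'\ge K+\varepsilon(m+2)Y.$$

Compare this with the point at which all $y_j$ and $z_j$ equal $Y$ and all second coordinates vanish. There only the first term of (7) is non-zero, and $\mathcal P\le K+\varepsilon mY+\varepsilon^3mY$. The gap is at least $\varepsilon Y\ge1$. ∎

The condition on $\eta$ is a matter of normalization. After dividing the objective by $m^C$, the loss is $1$-smooth and the theorem covers all $\eta\le1$, with gap $m^{-C}$.

**Corollary 2 (Threshold).** *Fix $\omega>0$ and start from $\mathbf u_j=\mathbf 0$, $\nu_j=1$. Gradient flow on $\mathcal Q_\omega$ solves all problems satisfying Assumption 1 in time polynomial in $M$, the dimension and the inverse accuracy if and only if $\omega<1$.*

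## 5 Related Work

**Explicit surrogate regularization.** Equivalence results appear in [1, 3–5]. For equal weight decays, the imbalance $\nu^2-|\mathbf u|^2$ decays exponentially along gradient flow; see, e.g., [14]. This shows that the surrogate value approaches $\mathcal P(\boldsymbol\beta)$, but not that it approaches $\mathcal P^*$. The same law drives our lower bound at $\omega=1$.

**Convergence rates.** The closest works are those of Poon and Peyré. They bound gradient norms for the GHPP and relate its scalar case to mirror descent [10]. They also eliminate the vector factor by exact minimization [9], which formally corresponds to $\omega\to0$. Theorem 1 needs neither an inner solver nor a wide separation of time scales.

Kurdyka–Łojasiewicz exponents give local rates [15]. Chizat [16] obtains global rates for particle methods whose initialization covers the parameter space. Zhang and Peyré [21] prove linear rates for two-layer linear networks under a gap condition on the initial covariance. Injected noise gives polynomial saddle escape in general [8], and unequal learning rates for factors are used in low-rank adaptation [23].

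**Sparsity under SGD.** Proximal SGD generally fails to identify the support [18]. Noise-driven collapse in multiplicative models is studied in [19, 20]. Corollary 1 concerns the discrete iteration, general convex losses, and the support of the explicitly regularized solution.

**Proof ideas.** The part of $V$ formed by $|\boldsymbol\xi|^2$ and $\log\nu_j$ adapts the relative entropy potential of exponentiated gradient [17]. The correction in $\mathbf w$ makes it usable for groups. The idea of a chain of saddles with growing escape times is due to Du et al. [7]. They design a non-convex function directly, whereas our loss is convex and the parametrization is prescribed. A related effect of non-commuting updates, for adversarial loss sequences, appears in [22].

## 6 Summary and Discussion

Surrogates with the same solutions and the same number of parameters can differ exponentially in running time. For the group lasso, uniform weight decay lies on the slow side of the threshold. Decaying the gates less than the vectors yields global rates and support identification at no extra cost per step.

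Our results have limitations. The lower bound at $\omega=1$ concerns gradient flow only: a finite step perturbs the imbalance law, and we do not know whether this rescues GD. The hard instances are worst-case constructions in exact arithmetic, and we have not optimized any polynomial. Unpenalized parameters, non-convex losses and deeper factorizations remain to be studied.

## Appendix A: Proofs of Lemmas and Corollaries

### A.1 Proof of Lemma 1

Let $B^2=M^2+3M/\omega$. On the ball $|\boldsymbol\xi|\le B$, the map $\mathcal K$ is $2B$-Lipschitz into $\|\cdot\|_{2,1}$. Smoothness and non-negativity give $\|\nabla\ell(\mathbf 0)\|_{2,\infty}^2\le2M^2$. Thus on this ball:

- $|\mathbf h_j|\le C$;
- $\nabla\mathcal Q_\omega$ and each $\nabla_j\mathcal L\circ\mathcal K$ are $C$-Lipschitz;
- the stochastic gradient $\mathbf G$ of $\mathcal Q_\omega$ satisfies $|\mathbf G|\le C$ and $\mathbb E_t|\mathbf G-\nabla\mathcal Q_\omega|^2\le B^2\sigma^2$.

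Convexity gives $\langle\nabla\ell(\boldsymbol\beta),\boldsymbol\beta\rangle\ge-\ell(\mathbf 0)\ge-M$, so $\langle\mathbf G,\boldsymbol\xi\rangle\ge\omega|\boldsymbol\xi|^2-2M$. Hence

$$|\boldsymbol\xi^+|^2\le(1-2\eta\omega)|\boldsymbol\xi|^2+4\eta M+C\eta^2\le B^2.$$

The ball is invariant, and (3) is the usual descent inequality.

Now suppose $\nu>0$ and $|\mathbf w|\le1$. Put

$$a=\langle\mathbf h,\mathbf w\rangle,\qquad\theta=1+\eta(a-\omega)\in[\tfrac12,2],\qquad\mathbf F=\mathbf h-(\mu+a)\mathbf w.$$

Then (2) becomes

$$\nu^+=\theta\nu,\qquad\mathbf w^+=\mathbf w+\eta\mathbf F/\theta.\tag{9}$$

Since $\langle\mathbf w,\mathbf F\rangle=(\mu+a)(1-|\mathbf w|^2)-\mu$,

$$1-|\mathbf w^+|^2=(1-|\mathbf w|^2)\Big(1-\frac{2\eta(\mu+a)}\theta\Big)+\frac{2\eta\mu}\theta-\frac{\eta^2|\mathbf F|^2}{\theta^2}.$$

This is non-negative for $\eta\le1/C$, because $1/\mu\le1/(1-\omega)$. ∎

### A.2 Proof of Lemma 2

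Completing the square gives

$$\langle\mathbf w-2\omega\mathbf e,\mathbf F\rangle=a-2\omega\langle\mathbf e,\mathbf h\rangle-(\mu+a)\big(|\mathbf w-\omega\mathbf e|^2-\omega^2\big).$$

With $\omega\mu=1-\omega^2$, it follows that

$$\frac{1+\omega^2}{2\omega}(a-\omega)-\frac{\langle\mathbf w-2\omega\mathbf e,\mathbf F\rangle}{2\omega}=\langle\mathbf e,\mathbf h\rangle-1+\frac{\mu+a}{2\omega}|\mathbf w-\omega\mathbf e|^2.$$

This is (4). By (9) and Taylor's formula, $\Psi_{\mathbf e}^+-\Psi_{\mathbf e}$ differs from $\eta$ times the left side by at most $C\eta^2((a-\omega)^2+|\mathbf F|^2)$.

Both $a-\omega$ and $\mathbf F$ vanish at $(\mathbf w,\mathbf h)=(\omega\mathbf e,\mathbf e)$ and are $C$-Lipschitz on the region of Lemma 1. The error is therefore at most

$$C\eta^2\big(|\mathbf w-\omega\mathbf e|^2+|\mathbf h-\mathbf e|^2\big).$$

Take conditional expectations and write $\bar a=\langle\bar{\mathbf h},\mathbf w\rangle$. The total coefficient of $\eta|\mathbf w-\omega\mathbf e|^2$ is at least

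$$\frac{\mu+\bar a}{2\omega}-C\eta\ge\frac{\mu/2+\bar a}{2\omega}\ge-\frac{\bar a_-^2}{4\omega\mu}.$$

The claim follows from $|\mathbf w-\omega\mathbf e|^2\le4$ and $\mathbb E_t|\mathbf h-\mathbf e|^2\le|\bar{\mathbf h}-\mathbf e|^2+\sigma^2$. ∎

### A.3 Proof of Lemma 3

Define a moving average by $\tilde{\boldsymbol\xi}_0=\boldsymbol\xi_0$ and $\tilde{\boldsymbol\xi}^+=\tilde{\boldsymbol\xi}+\eta\boldsymbol\Delta$, where $\boldsymbol\Delta=\boldsymbol\xi-\tilde{\boldsymbol\xi}$. It stays in the ball of radius $B$. Since $\boldsymbol\Delta^+=(1-\eta)\boldsymbol\Delta-\eta\mathbf G$, convexity of the square gives

$$\mathbb E_t|\boldsymbol\Delta^+|^2\le(1-\eta)|\boldsymbol\Delta|^2+\eta|\nabla\mathcal Q_\omega|^2+C\eta^2\sigma^2.$$

By (3), the quantity $U=2\mathcal Q_\omega+|\boldsymbol\Delta|^2\in[0,C]$ satisfies

$$\mathbb E_tU^+\le U-\eta|\boldsymbol\Delta|^2+C\eta^2\sigma^2.\tag{10}$$

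Let $\tilde{\mathbf h}=-\nabla_j\mathcal L(\mathcal K(\tilde{\boldsymbol\xi}))$ and $b=\langle\tilde{\mathbf h},\mathbf w\rangle$. Then $\tilde{\mathbf h}^+$ is determined by the past, and

$$|\tilde{\mathbf h}-\bar{\mathbf h}|\le C|\boldsymbol\Delta|,\qquad|\tilde{\mathbf h}^+-\tilde{\mathbf h}|\le C\eta|\boldsymbol\Delta|.$$

Write (9) as $\mathbf w^+=\mathbf S(\mathbf h)$. The first derivative of $\mathbf S$ is bounded by $C\eta$, and the second by $C\eta^2$. With $\tilde\theta=1+\eta(b-\omega)$, the bound $|\mathbf w|\le1$ gives

$$\langle\tilde{\mathbf h},\mathbf S(\tilde{\mathbf h})\rangle=b+\frac\eta{\tilde\theta}\big(|\tilde{\mathbf h}|^2-b^2-\mu b\big)\ge\Big(1-\frac{\eta\mu}{\tilde\theta}\Big)b.$$

Consequently,

$$(\mathbb E_tb^+)_-\le(1-\eta\mu/2)b_-+C\eta|\boldsymbol\Delta|+C\eta^2\sigma^2,$$

and $b^+$ has conditional variance at most $C\eta^2\sigma^2$. Any random variable $X$ satisfies $\mathbb E(X_-^2)\le(\mathbb EX)_-^2+\operatorname{Var}X$. Using convexity of the square again, we obtain

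$$\mathbb E_t\big[(b^+)_-^2\big]\le(1-\eta\mu/2)b_-^2+C\eta|\boldsymbol\Delta|^2+C\eta^2\sigma^2.\tag{11}$$

Finally, $\bar a_-^2\le2b_-^2+C|\boldsymbol\Delta|^2$. By (10) and (11), the process $Z_j=4b_-^2/\mu+CU$ has the required properties for a large enough $C$. ∎

### A.4 Proof of Corollary 1

The process $V$ is bounded below and has bounded increments. Hence (6) and the strong law for martingales give, almost surely,

$$\limsup_T\frac1T\sum_{t<T}\big(\mathcal Q_\omega(\boldsymbol\xi_t)-\mathcal P^*\big)\le C\eta.\tag{12}$$

For a), let $n=\nu_j^2+|\mathbf u_j|^2$ and $\mathbf h_j^*=-\nabla_j\mathcal L(\boldsymbol\beta^*)$. By AM-GM,

$$\omega\nu_j^2+|\mathbf u_j|^2/\omega-2\nu_j\langle\mathbf h_j^*,\mathbf u_j\rangle\ge\gamma\omega n.$$

Expanding (2) therefore yields

$$\mathbb E_t\log(n^+/n)\le-2\eta\gamma\omega+2\eta|\bar{\mathbf h}_j-\mathbf h_j^*|+C\eta^2.$$

By (5) and (12), the long-run average of $|\bar{\mathbf h}_j-\mathbf h_j^*|$ is at most $C\sqrt\eta$. The increments of $\log n$ are bounded, so the strong law gives $\limsup_t t^{-1}\log n_t\le-\eta\gamma\omega$. Since $|\boldsymbol\beta_j|\le n/2$, part a) follows.

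For b), the Lipschitz bound on $\mathcal P$ over the invariant region gives $\mathcal P(\boldsymbol\beta)-\mathcal P^*\ge\gamma-C|\boldsymbol\beta_j|$. Average this inequality and use (12). ∎

### A.5 Proof of Lemma 4

We first collect facts that are used in all three remaining proofs.

**Forces.** Under (B), the first hinge in (7) has slope one. Put $\Theta_j=H'(A_j)$, and treat terms with indices outside their range as zero. Stage $j$ has

$$f_j=1-\varepsilon+\gamma_jH'(y_{j-1}-y_j-D)+\Lambda\Theta_{j+1}-\Theta_j\phi'(y_j)-R_j,\tag{13}$$

$$R_j=\gamma_{j+1}H'(y_j-y_{j+1}-D)+\varepsilon\Theta_{j+2}+2\varepsilon H'(y_j-z_{j+2}-D)\in[0,\gamma_{j+1}+3\varepsilon].$$

For $j\ge2$, its sideways force is $k_j=6H'(3-s_j-z_j/D)-\chi'(s_j)$. All other groups have $k=0$. The clock and the timers have, respectively,

$$f=1+\varepsilon_0\big(\gamma_0H'(Y-y_0-D)-R_0\big),\qquad f=1-\varepsilon^3+2\varepsilon H'(y_{j-2}-z_j-D)+O(\varepsilon^4).$$

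**Coordinates.** Let $p=\nu+\omega u$, $q=\omega\nu-u$ and $n=\nu^2+u^2+r^2$. By (8),

$$\dot p=(f-1)(u+\omega\nu)+kr,\qquad\dot q=-(\omega+\omega^{-1})q+(f-1)(\omega u-\nu)+\omega kr,\tag{14}$$

$$\tfrac12\dot n=-\big(\omega\nu^2+(u^2+r^2)/\omega\big)+2(fy+ks).\tag{15}$$

Also $y=c_\omega p^2+O(|pq|+q^2)$, where $c_\omega=\omega/(1+\omega^2)^2$. If $u,\nu>0$, then $u+\omega\nu\asymp p$.

Suppose further that $f\in[\frac12,5]$ and $|kr|\le\nu$ on a unit time interval. Then (8) keeps $u$ and $\nu$ positive, and at the end of the interval each is comparable to their initial sum. At that time,

$$u\asymp\nu,\qquad y\asymp p^2.\tag{16}$$

**Discrete time.** For GD, (14) is exact, and (15) acquires a negligible term $O(\eta n)$. All sizes and rates below are polynomial in $m$. For $\eta\le m^{-C}$, a step therefore preserves the positivity statements below and overshoots each barrier negligibly.

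**Initial phase.** Near the initialization, all groups have $f\ge\frac34$, and stages $j\ge2$ have $k\ge5$. For small $c_0$, at time $4c_0$ we thus have $u\ge c_0$ and $\nu\ge\frac12$ in all groups, and $r\ge c_0$ in stages $j\ge2$. From then on, $u$ and $\nu$ stay positive in the clock, the timers and stage 1. In particular, $z_j\ge-1$, so $ks\le24$ in every stage.

**Part a).** Consider times up to $t_{j-1}$, for as long as $|y_i|\le\varepsilon^{-2}$ for all $i\ge j$. For these $i$, we have $A_{i+1}\le-\varepsilon D+O(\varepsilon^{-2})<0$. The arguments $y_{i-1}-y_i-D$ and $y_{i-1}-z_{i+1}-D$ are negative too. Hence

$$R_{i-1}=0,\qquad f_i=1-\varepsilon-\Theta_i\phi'(y_i)\qquad(i\ge j).\tag{17}$$

For both choices of $\phi$, this gives $f_iy_i\le(1-\varepsilon)|y_i|+6$. By (15) and AM-GM, $\dot n\le-c\varepsilon n+O(1)$. Thus $n=O(1/\varepsilon)$, and no $|y_i|$ reaches $\varepsilon^{-2}$ by time $t_{j-1}$.

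Until stage $j$ fires we therefore have $R_j=0$, and so $f_jy_j\le5(y_j)_++O(1)$. By (15), $n=O(\varepsilon^{-2})$ when it fires.

**Part b).** In the clock, $p$ grows at rate $O(\varepsilon_0)$, so $t_0\ge c/\varepsilon_0$. In stage 1, $p$ decays at rate $\asymp\varepsilon$ until $t_0$ and then grows at rate $O(1)$. Hence $T_1\ge c\varepsilon t_0$.

In timer $j$, the value $p$ decays at rate $\asymp\varepsilon^3$ until $t_{j-2}$. Afterwards it changes at rate $O(\varepsilon)$. By (B), it grows at rate $\asymp\varepsilon$ from $t_{j-2}+W$ until it fires. Since $\varepsilon^3t_0\gg W$, relation (16) gives $t_j'-t_{j-2}\asymp\varepsilon^2t_{j-2}$. ∎

### A.6 Proof of Lemma 5

The bound $T_1\ge\varepsilon^{3/2}t_1$ follows from Lemma 4. Let $j\ge2$ and assume $T_{j-1}\ge\varepsilon^{3/2}t_{j-1}$. It suffices to prove the recursion, since it gives $T_j\ge(1+c)\varepsilon^{3/2}t_{j-1}$ and hence $T_j\ge\varepsilon^{3/2}t_j$.

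Put $\tau=t_j'+W$. Lemma 4 gives $\tau-t_{j-2}=o(T_{j-1})$ and $T_{j-1}\ge c\varepsilon^{-17/2}$. By (B) and (17), stage $j$ has $\Theta_j=1$ and

$$f=1-\varepsilon-\phi'(y)\qquad\text{on }[t_{j-2}+W,\ t_{j-1}].\tag{18}$$

**Signs.** If $\omega>1$, then until firing we have $k\ge0$, and $f\ge-\kappa y$ when $y>0$. So $u$, $r$ and $\nu$ stay positive. If $\omega=1$, gradient flow satisfies

$$pq-r^2=\nu^2-u^2-r^2=I_0e^{-2t},\qquad 0<I_0\le1.\tag{19}$$

Thus $\nu>|u|$ and $p,q>0$. Moreover, $r$ stays positive because $k\ge-\kappa s$.

In both cases $s>0$, so (B) gives $k=-\chi'(s)$ from time $\tau$ on. Then $r$ decays at rate at least $1/\omega$. From $t_{j-1}$ on, as long as $\nu>0$, we therefore have

$$-\varepsilon^2\nu\le kr\le0.\tag{20}$$

**The stage stays away from zero until $t_j'$.** In this period $k\ge5$ whenever $s\le1$. Also $fu\ge-3\nu-O(\sqrt\varepsilon)$, by (17) and $n=O(1/\varepsilon)$. Thus, whenever $s\le1$,

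$$\dot\nu+\omega\dot r=(k-1)(r+\omega\nu)+fu\ge4r+\nu-O(\sqrt\varepsilon).$$

It follows that $\nu+\omega r\ge\frac12$ throughout. If one of $\nu,r$ is below $c\sqrt\varepsilon$, then $s\le1$, the other is bounded below by a constant, and (8) makes the smaller one increase. Hence

$$\nu,r\ge c\sqrt\varepsilon\qquad\text{on }[4c_0,t_j'].\tag{21}$$

**Case $\omega>1$.** On the interval in (18), $f=-\varepsilon\min(1,\kappa y)$, so $\dot u\le-u/\omega$. After time $O(\log m)$ we have $\kappa y\le1$. From then until $t_j'$, bound (21) gives

$$\dot u\le-\varepsilon\kappa\nu^2u\le-c\varepsilon^{-3}u.$$

This phase lasts $\asymp\varepsilon^2t_{j-2}$, so $\log u(t_j')\le-t_j'$. On $[\tau,t_{j-1}]$ we have $k=0$ and $f\le0$, so $\dot\nu\le-\omega\nu$. At time $t_{j-1}$, therefore,

$$\log u\le-t_{j-1}/\omega,\qquad\log\nu\le-(1-o(1))\,\omega T_{j-1}.$$

Afterwards $k=0$ and $f\le2+4/m$. The norm of $(u,\nu)$ then grows at most at the rate $\varrho>0$ defined by

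$$(\varrho+\omega)(\varrho+\omega^{-1})=(2+4/m)^2.$$

At $\varrho=\omega$, the left side equals $2\omega^2+2>4$. Hence $\varrho\le\omega/(1+2c)$ for large $m$, and

$$T_j\ge\varrho^{-1}\min\{t_{j-1}/\omega,\ (1-o(1))\,\omega T_{j-1}\}.$$

This proves the recursion.

**Case $\omega=1$.** By (19) and (21), $q(t_j')\ge r^2/p\ge c\varepsilon^{3/2}$. Also

$$\dot q=-(1+f)q+kr,\qquad kr\ge-\kappa\nu r^2\ge-\kappa\nu pq.$$

So $\log q$ decreases at rate $O(\kappa/\varepsilon)$, and $\log q(\tau+W)\ge-O(\varepsilon^{-8})$.

On $[\tau+W,t_{j-1}]$, the decay of $r$ ensures $\kappa s\le1$, so that $k=-\kappa\nu r$. Put $\zeta=r^2/q\le p$. Since $2\nu=p+q$,

$$\frac{\dot q}q=-(1+f)-\kappa\nu\zeta,\qquad\frac{\dot\zeta}\zeta=f-1-\kappa\nu(2\nu-\zeta)\le f-1-\frac{\kappa q^2}2.$$

By (18), $f\le1$. If $q\le2$, then $y=(p^2-q^2)/4\ge-1$, and so $f\le-2$. Thus $\zeta$ always decays at rate at least one.

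After time $O(\log m)$ we have $\kappa\nu\zeta\le\frac12$, and then $\dot q\ge q/2$ whenever $q\le2$. After a further time $O(\varepsilon^{-8})=o(T_{j-1})$, we have $q\ge1$ until $t_{j-1}$. Hence $\zeta$ decays at rate at least $\kappa/2$ for a time at least $T_{j-1}/2$.

Since $\kappa T_{j-1}\gg t_{j-1}$, identity (19) gives, at time $t_{j-1}$,

$$p=\zeta+I_0e^{-2t_{j-1}}/q\le2e^{-2t_{j-1}}.$$

Afterwards $f\le5$ and $kr\le0$, so $\dot p\le4p$. Firing requires $p\ge2$. Therefore $T_j\ge t_{j-1}/2$. ∎

### A.7 Proof of Lemma 6

Suppose (B) holds on an initial interval. We show that it holds there with slack $D/2$ and with $W/2$ in place of $W$. It then extends beyond the interval, by continuity or by one further step.

**Stages and timers.** Consider such a group from its firing time on, and call its first coordinate $y$. Let $Y^-=Y-(2j+1)D-1$ for stage $j$, and $Y^-=3Y/4$ for a timer. We claim that $f\in[\frac12,5]$ and

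$$f\ge1+\varepsilon\ \text{ if }y\le Y^-,\qquad|f-1|\le\delta\ \text{ if }y\ge\delta Y,\qquad f\le1\ \text{ if }y\ge Y-D.\tag{22}$$

For a timer, this follows from its force and $t_j'\ge t_{j-2}+W$.

For stages, Lemma 5 gives $T_i\ge W$ for all $i$. The choice of $\Lambda$ and (B) imply $A_i<0$ once $t\ge t_{i-1}+W$. Thus $\Theta_j=0$, and also $\Theta_{j+1}=0$ after $t_j+W$. Before that time, $y_{j+1}\le\varepsilon^{-2}$, so $y_j\ge\delta Y$ already forces $\Theta_{j+1}=0$. Now (22) follows from (13) and $\gamma_j-\gamma_{j+1}=5\varepsilon$.

At firing, $u,\nu>0$ and $p^2=O(\varepsilon^{-2})$. By (20), positivity persists and (16) holds after one unit of time. By (14), $p$ grows at rate at least $c\varepsilon$ while $y\le Y^-$, and it does not increase while $y\ge Y-D$.

In particular, once $p^2$ exceeds a large constant times $\delta Y$, it stays above that level, and then $y\ge\delta Y$. Since also $p=O(\sqrt Y)$, at all times after firing we have

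$$|f-1|(u+\nu)+|kr|=O(\sqrt{\delta Y}).$$

The second equation in (14) gives $|q|=O(\sqrt{\delta Y})$, and so

$$y=c_\omega p^2+O(\sqrt\delta\,Y)=c_\omega p^2+O(D/m).$$

The two monotonicity properties of $p$ now yield $y\le Y-D+O(D/m)$ at all times. They also yield $y\ge Y^--O(D/m)$ from time $O(\varepsilon^{-1}\log m)$ after firing onward.

**The clock.** Here $k=0$, $|f-1|\le\varepsilon_0$, and $p^2=O(D/(m\varepsilon_0^2))$ by (B) and (16). Equation (14) gives $|q|=O(\sqrt{D/m})$, and hence

$$y_0=\varepsilon_0c_\omega p^2-D/(m\varepsilon_0)+O(D/m).$$

While $y_0\le Y-D-1$, we have $f\ge1+\varepsilon\varepsilon_0$. After firing, the first term on the right then increases at speed at least $c\varepsilon D/m$. It does not increase while $y_0\ge Y-D$.

Thus $y_0\le Y-D+O(D/m)$ at all times, and $y_0\ge Y-D-O(D/m)$ from time $O(m^3/\varepsilon)$ after firing onward. Both waiting times are below $W/2$, which completes the proof. ∎
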